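# A Sharp Threshold for Compact Relaxations of Compressor-Aware Potential Cuts

Claude

*Autonomous unpublished manuscript*

We ask how much of the strength of the compressor-aware potential cuts of Kroner and Joormann a small relaxation can capture when the terminal sets are not fixed.

Let the potentials range over an interval of width $\Pi$, let each compressor add at most $\gamma>0$, and consider cut sequences of length $k$. The ordinary flow relaxation satisfies all these inequalities with their right-hand sides scaled by $\rho_k=\sqrt{\Pi/(k(\Pi+\gamma))}$. For fixed $k,\Pi,\gamma$ and any fixed larger factor, we construct networks with terminals $T$ on which every linear relaxation achieving that factor has size $2^{\Omega(|T|)}$. Every semidefinite one has size $2^{\Omega(|T|^{1/200})}$.

The bounds allow arbitrary additional variables and need no complexity assumption. With fixed terminal sets, or without compressors, a linear program of polynomial size attains the factor 1.

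## 1 Introduction

Kroner and Joormann [10] derive valid inequalities for the expansion of gas networks with compressors. Each inequality is specified by two terminal sets $X,Y$ and $k$ nested cuts between them. It requires that the conductance built across the cuts, plus a credit for each compressor built between them, suffices for the flow that must pass from $X$ to $Y$. For fixed $X,Y,k$, one minimum cut computation finds a most violated inequality.

These inequalities extend those of Börner et al. [1] for passive networks, which can be separated efficiently over all terminal sets at once. Kroner and Joormann point out that their procedure loses this feature. One might hope to recover it with a better auxiliary graph, or with a compact formulation that implies all the inequalities at least approximately. We determine how far this is possible.

Say that a relaxation has *strength $\rho$ at length $k$* if it implies all inequalities of length $k$, for all terminal sets, with their right-hand sides multiplied by $\rho$. For potential range $\Pi$ and boosts of at most $\gamma>0$, put

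$$\rho_k:=\sqrt{\frac{\Pi}{k(\Pi+\gamma)}}.$$

Flow conservation and arc capacities alone give strength $\rho_k$. We prove that this is best possible in the worst case.

1. For fixed $k,\Pi,\gamma$ and $\rho>\rho_k$, there are networks with $\Theta(n)$ terminals and $O(n^2)$ arcs on which linear relaxations of strength $\rho$ have size $2^{\Omega(n)}$. Enumerating the terminal sets gives strength 1 with size $2^{O(n)}$, so the order of the exponent is optimal.
2. On the same networks, semidefinite relaxations of strength $\rho$ have size $2^{\Omega(n^{1/200})}$. If $k$ may grow, polynomial size cannot even guarantee strength $|A|^{-c}$, where $A$ is the arc set and $c>0$ is a constant.

In particular, separation over all terminal sets cannot be expressed by polynomially many minimum cut tests in fixed graphs of polynomial size, with capacities and thresholds affine in the design. The effect is due to the compressors. Without them, strength 1 is attained in polynomial size, whereas any fixed positive boost lowers the threshold below $1/\sqrt k$.

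Section 2 reviews earlier work, and Section 3 fixes the model and tools. Section 4 bounds the factorization ranks of a family of matrices. Section 5 realizes these matrices in gas networks and proves the threshold.

## 2 Related Work

Börner et al. [1] optimize over terminal sets in passive networks by submodular minimization. Borraz-Sánchez et al. [2] use mixed-integer second-order cone relaxations for gas network expansion. Our semidefinite bound covers continuous second-order cone relaxations. Turning a separation routine into a compact formulation, as we do for the upper bounds, goes back to Martin [12].

Lower bounds on formulations rest on the factorization theorem of Yannakakis [19] and its extensions [4, 7]. Rothvoß [17] proved an exponential bound for linear formulations of matching. Braun and Pokutta [3] extended it, using information theory, to weakened odd-cut inequalities. Semidefinite bounds were obtained by Lee, Raghavendra and Steurer [11] and recently strengthened by Kothari and Lin [9] and by Pelleriti and Pokutta [15]. For capacitated facility location, Kolliopoulos and Moysoglou [8] bound the size of a restricted class of extended formulations.

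Closest to our result are [3, 17] and a preprint of OpenAI [14], which proves the semidefinite counterpart of [3]. Their obstruction is parity, and no positive constant fraction of the odd-cut inequalities has a small formulation. Our matrices obey an exact conservation law, which makes a positive fraction available, and the task is to show that nothing more is. We borrow the random placement of exchangeable blocks from [3, 17], and the linear bound adapts Rothvoß's comparison of linear and quadratic growth. The semidefinite bound takes a different route from [14]. It combines Nayak's bound for random access codes [13] with the Fourier estimate behind Sherstov's pattern matrix method [18].

## 3 Preliminaries

Let $G=(V,A)$ be a weakly connected directed graph with pipes $A^p$, compressor arcs $A^c$, resistances $\beta_a>0$ and balances $b\in\mathbb R^V$ summing to zero. The terminals are $T=\{v:b_v\ne0\}$. Compressor arcs have boost bounds $\gamma_a\le\gamma$, and we set $\gamma_a=0$ for pipes. Let $\Pi>0$ be the largest upper potential bound minus the smallest lower one.

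A design $z\in\{0,1\}^A$ is *feasible* if there are a flow $f$ with net outflow $b_v$ at each node $v$, potentials $\pi$ within their bounds, and boosts $\alpha_a\in[0,\gamma_a]$ with the following properties. The flow vanishes on unbuilt arcs and is nonnegative on $A^c$, and each built arc $a=(v,w)$ satisfies

$$\pi_v-\pi_w+\alpha_a=\beta_af_a|f_a|.$$

This is model (4) of [10] with sufficiently large big-$M$ constants and flow bounds.

Let $\delta^{\rm out}(S)$ consist of the arcs leaving $S$ and the pipes entering it. An *$(X,Y)$-cut sequence of length $k$* is a chain $\mathcal S$ of sets $X\subseteq S_1\subseteq\dots\subseteq S_k\subseteq V\setminus Y$ whose sets $\delta^{\rm out}(S_i)$ are pairwise disjoint. Let $C(\mathcal S)$ contain the compressor arcs that lie neither within $S_1$ nor within $V\setminus S_k$.

By the max-flow min-cut theorem, every feasible flow contains an $X$-to-$Y$ flow of value

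$$F=F_{X,Y}:=\min\{b(S):X\subseteq S\subseteq V\setminus Y\}=b^+(X)-b^-(V\setminus Y).$$

Here $b^\pm\ge0$ are the positive and negative parts of $b$. Our lower bounds use only partitions $(X,Y)$ of $T$, for which $F=b(X)$. For $F>0$, the valid inequality of [10, Proposition 4.13], divided by its right-hand side, reads

$$\Lambda(z):=\frac{\sqrt\Pi}{k^{3/2}F}\sum_{i=1}^k\sum_{a\in\delta^{\rm out}(S_i)}\frac{z_a}{\sqrt{\beta_a}}+\sum_{a\in C(\mathcal S)}\Bigl(1-\sqrt{\tfrac{\Pi}{\Pi+\gamma_a}}\Bigr)z_a\ \ge\ 1.\tag{1}$$

**Definition 3.1 (Relaxation and strength).** A *linear*, respectively *semidefinite*, *relaxation of size $r$* is a subset of $\mathbb R^A$ that contains all feasible designs and is an affine image of an affine section of $\mathbb R^r_+$, respectively of the cone of positive semidefinite (psd) matrices of order $r$. It has *strength $\rho$ at length $k$* if all its points satisfy $\Lambda(z)\ge\rho$ for every inequality (1) of length $k$.

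A *factorization of order $r$* of a matrix $M$ consists of real psd matrices of order $r$ with $M(P,I)=\operatorname{Tr}(\mathsf A_P\mathsf B_I)$. It is *nonnegative* if all factors are diagonal.

The factorization theorem [4, 7, 19] states the following. If finitely many points $z^P$ lie in a semidefinite relaxation of size $r$, and finitely many affine functions $\sigma_I$ are nonnegative on it, then $(\sigma_I(z^P))$ has a factorization of order $r+1$. For a linear relaxation, the factorization can be chosen nonnegative.

We also need two standard facts. Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm.

**Lemma 3.2 (cf. [13]).** *Let $\omega\in\{0,1\}^{m+1}$ be uniform, and let $\varrho(\omega)$ be psd of order $r$ with trace at most $H$. Then*

$$\frac1{m+1}\sum_{i=0}^m\bigl\|\mathbb E[\varrho\mid\omega_i=0]-\mathbb E[\varrho\mid\omega_i=1]\bigr\|_1\le H\sqrt{8\ln(r+1)/m}.$$

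*Proof.* Divide by $H$ and append a diagonal entry to obtain density matrices of order $r+1$. The bits are independent, so their quantum mutual informations with the state sum to at most $\ln(r+1)$. By the quantum Pinsker inequality, the $i$th one is at least one eighth of the squared trace norm of the difference of the two conditional states. Apply the Cauchy–Schwarz inequality. ∎

A *root* of a psd matrix $B$ is a square matrix $W$ with $W^\top W=B$.

**Lemma 3.3.** *Let $A,B,B'$ be psd and let $\Delta$ be symmetric, all of the same order.*

1. *If $W^\top W\preceq B$ and $W'^\top W'\preceq B$, then $|\operatorname{Tr}(W\Delta W'^\top)|\le\|B^{1/2}\Delta B^{1/2}\|_1$.*
2. *For every root $W'$ of $B'$ there is a root $W$ of $B$ with $\|(W-W')A^{1/2}\|_2^2\le\|A^{1/2}(B-B')A^{1/2}\|_1$.*

*Proof.* 1.: Both $W$ and $W'$ have the form $ZB^{1/2}$ with a contraction $Z$.

2.: Put $\varrho=A^{1/2}BA^{1/2}$ and $\varrho'=A^{1/2}B'A^{1/2}$. Take polar decompositions $B^{1/2}A^{1/2}=U\varrho^{1/2}$ and $W'A^{1/2}=U'\varrho'^{1/2}$ with $U,U'$ orthogonal. For $W=U'U^\top B^{1/2}$, the claim is the Powers–Størmer inequality $\|\varrho^{1/2}-\varrho'^{1/2}\|_2^2\le\|\varrho-\varrho'\|_1$ [16]. ∎

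## 4 Packet Matrices

This section does not involve networks. In Section 5, large cells will become entries with supply $d$, small cells will become exits with demand 1, and a packet will be an entry that serves $d$ exits directly.

**Definition 4.1 (Packet matrix).** Let $d\ge2$, and take $n$ *large* and $dn-1$ *small* cells.

- A *packet* consists of one large and $d$ small cells. A *packing* is a family of disjoint packets.
- A set of cells is *admissible of order $j\ge1$* if it has $j$ large and $dj-1$ small cells.
- A packing $P$ and an admissible set $I$ form a *clean pair* if each packet of $P$ lies in $I$ or is disjoint from $I$. Then $j(P,I)$ is the number of large cells of $I$ not covered by $P$.

A *packet matrix with shift $t>0$* is a matrix $M$, indexed by all packings and all admissible sets, with entries in $[0,n^2]$ and with $M(P,I)=j(P,I)-t$ on clean pairs.

The difference of two nested admissible sets can always be partitioned into packets. On a clean pair, $d\,j(P,I)-1$ counts the uncovered small cells of $I$, so the shift $1/d$ admits a small nonnegative factorization. We show that larger shifts do not.

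Put $s_j=j-t$ and $\theta=(2d-1)/(d-1)\in(2,3]$. For $t\ge1/d$,

$$s_2-\theta s_1=\frac{dt-1}{d-1}\ge t-\frac1d.\tag{2}$$

Both rank bounds show that a small factorization forces $s_2\le\theta s_1$ up to a small error.

### 4.1 Averaging a factorization

Fix a factorization of order $r$ of a packet matrix, and an integer $L\ge4$ with $m:=\lfloor(n-L)/4\rfloor\ge1$. Fix an admissible set $\Omega$ of order $L$, the *core*.

Outside the core choose pairwise disjoint blocks, $m$ of each of three kinds. They define a random packing $P_0$ and a random set $I_0$, with all choices made by independent fair coins.

1. The block is a packet. It belongs to $P_0$ with probability $1/2$ and is disjoint from $I_0$.
2. The block is a packet. It always belongs to $P_0$, and $I_0$ contains all or none of it at random.
3. The block has two specified partitions into two packets, which differ by exchanging two small cells. The packing $P_0$ contains one of them at random, and $I_0$ contains all or none of the block at random.

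Let $\tau$ be a uniformly random permutation of the cells that maps large cells to large cells. For packings $P$ and admissible sets $I$ in the core, define the $\tau$-dependent matrices

$$A_P=\mathbb E_{P_0}\,\mathsf A_{\tau(P\cup P_0)},\qquad B_I=\mathbb E_{I_0}\,\mathsf B_{\tau(I\cup I_0)}.$$

Adding $(P_0,I_0)$ to a clean pair keeps it clean and preserves $j$. Hence $\operatorname{Tr}(A_PB_I)=j(P,I)-t$ for all clean pairs and all $\tau$.

From now on all packings and sets lie in the core, and $\|\cdot\|_1$ and $\|\cdot\|_2^2$ include the expectation over $\tau$. Put

$$\xi:=L^2\sqrt{8\ln(r+1)/m}.$$

**Lemma 4.2.**

*(a) Let $P'$ arise from $P$ by adding a packet $K$. Let $I,I'$ be disjoint from $K$ and form clean pairs with $P$. For $B=B_I+B_{I'}$,*
$$\|B^{1/2}(A_P-A_{P'})B^{1/2}\|_1\le\xi.$$

*(b) Let $P,P'$ be partitions of $\Omega\setminus I$ into packets that differ by exchanging two small cells between two packets with union $D$. The same bound holds for $B=B_I+B_{I\cup D}+B_{\Omega\setminus D}+B_\Omega$.*

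*(c) Let the packet $K$ be disjoint from $I$. Let $A$ be a sum of at most $L$ matrices $A_P$ with $K\in P$ and $(P,I)$ clean. Then*
$$\|A^{1/2}(B_{I\cup K}-B_I)A^{1/2}\|_1\le\xi.$$

*Proof.* (a): Fix $\tau$. Let a coin $\omega_0$ choose between $P$ and $P'$, and let $\omega_1,\dots,\omega_m$ be the coins of the blocks of kind 1. Let $A(\omega)$ be the resulting row factor, averaged over the other coins of $P_0$. Put $\varrho(\omega)=B^{1/2}A(\omega)B^{1/2}$. Only clean pairs with $j\le L$ contribute to its trace, which is therefore at most $L^2$. Apply Lemma 3.2 and average over $\tau$.

Composing $\tau$ with the exchange of $K$ and the $i$th block preserves the distribution of $\tau$. It leaves $B$ unchanged and interchanges the roles of $\omega_0$ and $\omega_i$. Thus all $m+1$ terms in Lemma 3.2 have the same expectation. The term $i=0$ is the one in the claim.

(b): Argue in the same way with the coins of $P_0$ on the blocks of kind 3. Exchange $D$ with such a block so that the two partitions correspond. The sum $B$ includes $D$ according to an independent fair coin, just as it does the block, so it is again unchanged.

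(c): Interchange the roles of rows and columns, and use the coins of $I_0$ on the blocks of kind 2. Exchanging $K$ with such a block leaves $A$ unchanged, because both packets belong to every packing involved. ∎

### 4.2 Nonnegative factorizations

**Proposition 4.3.** *For fixed $d\ge2$ and $t>1/d$, every nonnegative factorization of a packet matrix with shift $t$ has order $2^{\Omega(n)}$.*

*Proof.* Nonnegativity gives $t\le1$. Take $L=\lceil26d^2/(t-1/d)\rceil$. Fix $\tau$ and a diagonal position. Write $p(P)$ and $q(I)$ for the entries of $A_P$ and $B_I$ there, and put $w(I)=p(\emptyset)q(I)$.

Under the hypotheses of Lemma 4.2(a) and (c), respectively, call
$$|p(P\cup\{K\})-p(P)|\,q(I)\qquad\text{and}\qquad p(P)\,|q(I\cup K)-q(I)|$$
*error terms*. After summing over positions and averaging over $\tau$, an error term gives at most $\xi$, while $w(I)$ gives $s_j$ for $I$ of order $j$.

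Let $I$ have order 2, and fix a partition $Q$ of $\Omega\setminus I$ into packets. Passing through $\min\{p(\emptyset),p(Q)\}$ gives

$$w(I)\le w(\Omega)+|p(Q)-p(\emptyset)|\,q(I)+p(Q)\,|q(\Omega)-q(I)|.\tag{3}$$

By telescoping, the last two summands are bounded by a sum of at most $2L$ error terms. Likewise, if $q(I)\le q(I^*)$ and $K\subseteq I\setminus I^*$ is a packet, then

$$w(I)\le w(I\setminus K)+|p(\{K\})-p(\emptyset)|\,q(I^*)+p(\{K\})\,|q(I)-q(I\setminus K)|.\tag{4}$$

Here the last two summands are error terms.

Sample $I,I_1,\dots,I_{L^2}$ independently and uniformly among the admissible sets of order 2. Let $K$ be a uniformly random packet in $I$, and let $I^*$ be the first of the $I_i$ with the largest value of $q$. Consider the event that $q(I)\le q(I^*)$ and $|I\cap I^*|\le1$.

The first condition fails with probability at most $1/L^2$. The set $I^*$ is independent of $I$ and contains at most $3d^2$ pairs of cells, each lying in $I$ with probability at most $4/L^2$. So the event fails with probability at most $13d^2/L^2$, and in that case we use (3).

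A given cell of $I$ is missed by $K$ with probability $1/2$ or $1/\theta$. Given samples for which the event holds, (4) therefore applies with probability at least $1/\theta$. Bound its term involving $I^*$ by the sum of the corresponding terms for all $I_i$ disjoint from $K$. The list of error terms then depends only on the samples. Taking expectations and summing over positions yields

$$s_2\le\theta s_1+\frac{13d^2}{L^2}\,s_L+\bigl(2L+\theta(L^2+1)\bigr)\xi.$$

By (2), $s_L\le L$ and the choice of $L$, the number $\xi$ is at least a positive constant. Hence $\ln(r+1)=\Omega(m)=\Omega(n)$. ∎

### 4.3 Semidefinite factorizations

We now attach a vector of squared length $s_j$ to each admissible set of order $j$. We choose these vectors so that adding a random packet leaves the vector almost unchanged in expectation. An orthogonal decomposition then contradicts (2).

Throughout this subsection $n$ is large, $u=\lfloor n^{1/200}\rfloor$, $d\le u$ and $r\le2^u$. All implied constants are absolute.

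Before averaging, we rescale the factors (cf. [5]). Restrict to the sum of the ranges of the $\mathsf A_P$, and let $\mathsf A$ be a convex combination of them with maximum determinant. First-order optimality gives $\operatorname{Tr}(\mathsf A^{-1}\mathsf A_P)\le r$. Multiply the row factors on both sides by $\mathsf A^{-1/2}$ and the column factors by $\mathsf A^{1/2}$. Afterwards

$$\operatorname{Tr}A_P\le r,\qquad \operatorname{Tr}B_I\le n^2.\tag{5}$$

Choose $h=u^{10}$, $N=4h^3+1$ and $L=3N$. Then $m=\Omega(u^{200})$ and $dL\xi=O(u^{-8})$.

A *root of $I$* is a root of $B_I$, chosen for each $\tau$. Define the semi-inner products

$$\langle W,W'\rangle_P=\mathbb E_\tau\operatorname{Tr}(WA_PW'^\top).$$

If $W$ is a root of $I$ and $(P,I)$ is clean, then $\|W\|_P^2=j(P,I)-t$. Lemmas 3.3(1) and 4.2 give the following rule.

> **(R)** Let $W,W'$ be roots of $I,I'$ in case (a) of Lemma 4.2, or of $I,\Omega$ in case (b). Passing between $P$ and $P'$ changes $\langle W,W'\rangle$ by at most $\xi$, and $\|W-W'\|^2$ by at most $4\xi$.

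Fix a root $W_\Omega$ of the core.

**Lemma 4.4.** *Let $I$ be admissible.*

1. *Let $Q$ partition $\Omega\setminus I$ into packets, and let $\mathcal P$ consist of at most $L$ packings containing $Q$. Then $I$ has a root $W$ with $\|W-W_\Omega\|_P=O(u^{-4})$ for all $P\in\mathcal P$.*
2. *The set $I$ has a root $W_I$ with $\|W_I-W_\Omega\|_Q=O(u^{-4})$ for every partition $Q$ of $\Omega\setminus I$ into packets.*

*Proof.* 1.: Put $A=\sum_{P\in\mathcal P}A_P$, and add the packets of $Q$ to $I$ one at a time. Lemma 4.2(c) gives $\|A^{1/2}(B_\Omega-B_I)A^{1/2}\|_1\le L\xi$. Applying Lemma 3.3(2) for each $\tau$ gives a root with $\sum_{P\in\mathcal P}\|W-W_\Omega\|_P^2\le L\xi$.

2.: Apply the first part with $\mathcal P=\{Q\}$ for one partition $Q$. Every other partition is reached by at most $dL$ exchanges of small cells, and (R) applies to each exchange. ∎

Fix these roots $W_I$.

**Lemma 4.5.** *Let $I$ have order at most 2, and let $K_0,\dots,K_{N-1}$ be disjoint packets in $\Omega\setminus I$. Then*

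$$\Bigl\|\frac1N\sum_iW_{I\cup K_i}-W_I\Bigr\|_\emptyset=O(u^{-3/2}).$$

*Proof.* Put $D_i=W_{I\cup K_i}-W_I$, so that $\|D_i\|_\emptyset=O(1)$. Since the numbering of the packets is arbitrary, expanding the square shows that it suffices to prove

$$\frac1{N-1}\sum_{i\ge1}\langle D_0,D_i\rangle_\emptyset=O(u^{-3}).\tag{6}$$

*An auxiliary function.* Split $\{1,\dots,N-1\}$ into $h$ groups of size $4h^2$. Extend $\{K_1,\dots,K_{N-1}\}$ to a partition $Q$ of $\Omega\setminus I$ into packets.

For $x\subseteq\{1,\dots,N-1\}$, let $I_x=I\cup\bigcup_{i\in x}K_i$. Let $W_x$ be the root of $I_x$ that Lemma 4.4(1) gives for the packings $Q$ and $Q\setminus\{K_i\}$, $i\in x$. All of these contain the partition $Q\setminus\{K_i:i\in x\}$ of $\Omega\setminus I_x$.

For a set $a$ containing one index from each group, let $P_a=\{K_i:i\ge1,\ i\notin a\}$. Choose $a$ and $x$ independently and uniformly. Let $y\in\{0,1\}^h$ record which indices of $a$ lie in $x$. Then $y$ is uniform and independent of $a$. Define

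$$g(y)=\mathbb E\bigl[\langle D_0,W_x\rangle_{P_a}\bigm|y\bigr].$$

The packets of $P_a$ avoid $I\cup K_0$, and $(P_a,I_x)$ is clean with $j(P_a,I_x)\le h+2$. The Cauchy–Schwarz inequality therefore gives $|g|=O(\sqrt h)$.

*Values at weight at most one.* Suppose $|a\cap x|\le1$. Put $J=I_{a\cap x}$ and $Q'=Q\setminus\{K_i:i\in a\cap x\}$. By Lemma 4.4, both $W_x$ and $W_J$ are within $O(u^{-4})$ of $W_\Omega$ in $\|\cdot\|_{Q'}$.

We have $P_a\subseteq Q'$, and the packets of $Q'\setminus P_a$ avoid $I_x\supseteq J$. Removing them one at a time, (R) gives $\|W_x-W_J\|_{P_a}=O(u^{-4})$. The packets of $P_a$ avoid $J$ and $I\cup K_0$, so they can be removed by (R) as well. Consequently

$$\langle D_0,W_x\rangle_{P_a}=\langle D_0,W_J\rangle_{P_a}+O(u^{-4})=\langle D_0,W_J\rangle_\emptyset+O(u^{-4}).$$

With unit vectors $e_1,\dots,e_h$, the left side of (6) thus equals

$$\frac1h\sum_{l=1}^h\bigl(g(e_l)-g(0)\bigr)+O(u^{-4}).\tag{7}$$

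*Low degree.* Let $\widehat W$ be the Fourier transform of $x\mapsto W_x$. For a set $S$ of groups, let $a_S$ consist of the indices of $a$ in these groups. Then

$$\widehat g(S)=\mathbb E_a\langle D_0,\widehat W(a_S)\rangle_{P_a}.$$

By (5), $\|D_0A_{P_a}\|_2\le2nr$. By (5) and Parseval's identity, the squared norms of all coefficients of $\widehat W$ sum to at most $n^2$. Since $a_S$ is uniform over $(4h^2)^{|S|}$ sets,

$$|\widehat g(S)|\le2rn^2(2h)^{-|S|}.$$

There are at most $h^i$ sets $S$ of size $i$. So the truncation $\tilde g$ of $g$ to degree $2u$ differs from $g$ pointwise by at most $2rn^22^{-2u}=O(u^{-3})$.

Let $\varphi(\lambda)$ be the expectation of $\tilde g$ when the bits independently equal 1 with probability $\lambda$. This is a polynomial of degree at most $2u$ that is $O(\sqrt h)$ on $[0,1]$. Markov's inequality for polynomials gives

$$\sum_l\bigl(\tilde g(e_l)-\tilde g(0)\bigr)=\varphi'(0)=O(u^2\sqrt h).$$

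As $h=u^{10}$, expression (7) is $O(u^{-3})$. ∎

**Proposition 4.6.** *Let $n$ be sufficiently large and $u=\lfloor n^{1/200}\rfloor$. If $2\le d\le u$ and $t\ge1/d+1/u$, then every factorization of a packet matrix with shift $t$ has order greater than $2^u$.*

*Proof.* Suppose $r\le2^u$. Take 3 large and $3d-1$ small *positions*. Give each position its own pool of $N$ core cells of the corresponding kind, and draw one cell uniformly and independently from each pool. For an admissible set $Z$ of positions, let $I(Z)$ be the set of cells drawn at $Z$. Let $\Psi$ be the root $W_I$ of the set $I$ of all drawn cells.

Suppose $Z\subset Z'$ have consecutive orders. Given $I(Z)$, the set $I(Z')\setminus I(Z)$ is a uniform packet from a product of $d+1$ pools. Identify each pool with $\mathbb Z_N$. The orbits of the simultaneous cyclic shift partition the product into families of $N$ disjoint packets. Lemma 4.5 and the tower property therefore give, for every admissible $Z$,

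$$\bigl\|\mathbb E[\Psi\mid I(Z)]-W_{I(Z)}\bigr\|_\emptyset=O(u^{-3/2}).$$

Take the Efron–Stein decomposition $\Psi=\sum_J\Psi_J$ over sets $J$ of positions [6]. Its terms are orthogonal, and $\mathbb E[\Psi\mid I(Z)]=\sum_{J\subseteq Z}\Psi_J$. Put $\lambda_J=\mathbb E\|\Psi_J\|_\emptyset^2\ge0$. Let $p_j(J)$ be the probability that a uniform admissible $Z$ of order $j$ contains $J$. Comparing squared norms and averaging over $Z$ yields

$$s_j=\sum_J\lambda_J\,p_j(J)+O(u^{-3/2}),\qquad j=1,2,3.$$

Every $J$ satisfies

$$p_2(J)-\theta p_1(J)\le4\bigl(p_3(J)-2p_2(J)+p_1(J)\bigr).\tag{8}$$

Indeed, for $|J|\le1$ the value $p_j(J)$ is $1$, $j/3$ or $(dj-1)/(3d-1)$. The right side of (8) then vanishes and the left side is nonpositive. For $|J|\ge2$ we have $p_3(J)=1$ and $p_2(J)\le4/9$, so the right side is at least $4/9$.

Multiply (8) by $\lambda_J$ and sum. Since $s_3-2s_2+s_1=0$, we get $s_2-\theta s_1\le O(u^{-3/2})$. By (2) the left side is at least $1/u$, a contradiction for large $n$. ∎

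## 5 The Threshold

### 5.1 What small relaxations achieve

**Proposition 5.1.** *Consider any network with boost bounds at most $\gamma$.*

1. *A linear relaxation of size $O(|A|)$ has strength $\rho_k$ at every length $k$.*
2. *For fixed $X,Y,k$, a linear relaxation of size $O(k|A|)$ implies all inequalities (1). Size $O(2^{|T|}k|A|)$ suffices for strength 1 at length $k$.*
3. *Without compressors, size $O(k|A|)$ suffices for strength 1 at length $k$.*

*Proof.* 1.: Impose $0\le z\le1$, flow conservation, $f_a\ge0$ on $A^c$, and $|f_a|\le z_a\sqrt{(\Pi+\gamma)/\beta_a}$. Every feasible design satisfies these constraints with its flow. For each set of a cut sequence,

$$F\le b(S_i)\le\sqrt{\Pi+\gamma}\sum_{a\in\delta^{\rm out}(S_i)}z_a/\sqrt{\beta_a}.$$

Summing over $i$ gives $\Lambda(z)\ge\rho_k$.

2.: Take the auxiliary graph of [10, Definition 5.6], with infinite capacity on its prohibitive arcs. It has $O(k|A|)$ arcs, and its finite capacities are linear in $z$. By [10, Theorem 5.9], all inequalities for $X,Y,k$ hold exactly when its minimum cut value reaches a threshold that is affine in $z$. Requiring a flow of that value is a linear system. It suffices to let $X$ range over sets of entries and $Y$ over sets of exits, which gives at most $2^{|T|}$ systems.

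3.: For a given sequence, the largest value of $F$ is attained by $X=S_1$ and $Y=V\setminus S_k$. It equals $b^+(V)-b^+(V\setminus S_1)-b^-(S_k)$.

Put $\mu=k^{3/2}/\sqrt\Pi$, and delete the terminal arcs of the auxiliary graph. For each $v$, add an arc of capacity $\mu b_v^+$ from the source to $(v,1)$, and an arc of capacity $\mu b_v^-$ from $(v,k)$ to the sink. Finite cuts correspond to cut sequences, with $(v,i)$ on the source side exactly when $v\in S_i$. Their value is

$$\sum_i\sum_{a\in\delta^{\rm out}(S_i)}z_a/\sqrt{\beta_a}+\mu\bigl(b^+(V)-F\bigr).$$

Hence all inequalities hold exactly when a flow of value $\mu b^+(V)$ exists. ∎

### 5.2 Networks that realize packet matrices

Fix $k$, $\Pi$, $\gamma>0$ and $\rho\in(\rho_k,1]$. Put

$$\nu=\lfloor\Pi/\gamma\rfloor+1,\qquad\kappa=k(\nu+1),\qquad d=\Bigl\lceil\frac{2\kappa}{\rho-\rho_k}\Bigr\rceil,\qquad\eta=1-\sqrt{\frac\Pi{\Pi+\gamma}}.$$

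All nodes have potential bounds $[0,\Pi]$, and all arcs are compressor arcs with boost bound $\gamma$.

A *$g$-line* is a directed path of $\kappa$ arcs with its own inner nodes, all of balance zero. It has $k$ stages. Each stage consists of $\nu$ arcs of resistance $(\gamma-\Pi/\nu)/g^2>0$, followed by one *bottleneck* of resistance $(\Pi+\gamma)/g^2$.

With flow $g$ and full boost, the potential in a stage rises from 0 to $\Pi$ in equal steps and returns to 0 across the bottleneck. A $g$-line can therefore carry flow $g$ between two nodes of potential 0.

The network $\mathcal N_n$ has an entry of supply $d$ for each large cell, an exit of demand 1 for each small cell, and one further exit $o$ of demand 1. We identify cells with their nodes. The candidate arcs form

- a $d$-line from each large cell to $o$,
- a 1-line from $o$ to each small cell, and
- a 1-line from each large cell to each small cell.

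Thus $|T|=(d+1)n$ and $|A|\le2\kappa dn^2$.

**Lemma 5.2.** *There is a number $t\ge1/d+1/(3d^2)$, independent of $n$, with the following property. If $n\ge2d$ and $\mathcal N_n$ has a relaxation of size $r$ and strength $\rho$ at length $k$, then some packet matrix with shift $t$ has a factorization of order $r+1$. For a linear relaxation, this factorization is nonnegative.*

*Proof. Designs.* For a packing $P$, build the $d$ lines within each packet. For each uncovered cell, build its line to or from $o$. Send flow $g$ along every built $g$-line. All cells meet their balances, and the net outflow at $o$ is

$$(dn-1-d|P|)-d(n-|P|)=-1.$$

With potential 0 at all terminals, this gives a feasible design $z^P$.

*Inequalities.* For an admissible set $I$, take $X=I$ and $Y=T\setminus I$, so that $F=1$. Assign level 0 to $X$ and level $k$ to $Y$, and extend the levels along each candidate line as follows.

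- If both ends have the same level, the whole line gets that level.
- On a line from $X$ to $Y$, the level is the number of bottlenecks passed.
- On a line from $Y$ to $X$, all inner nodes get level 0.

Let $S_i$ contain the nodes of level below $i$. Then $\delta^{\rm out}(S_i)$ consists of the $i$th bottlenecks of the lines from $X$ to $Y$. These arc sets are disjoint, so we obtain an inequality $\Lambda_I(z)\ge1$ of the form (1).

*Slacks.* A built $g$-line from $X$ to $Y$ contributes $g\rho_k+(\kappa-\nu)\eta$ to $\Lambda_I$. A built line from $Y$ to $X$ contributes $\eta$, and all other lines contribute nothing.

For a clean pair with $j=j(P,I)$, exactly $j$ built lines run from $X$ to $Y$, all of them $d$-lines. Exactly $dj-1$ built lines run from $Y$ to $X$. Hence

$$\Lambda_I(z^P)=cj-\eta,\qquad c:=d\rho_k+(\kappa-\nu+d)\eta\le3d.$$

The matrix $M(P,I)=(\Lambda_I(z^P)-\rho)/c$ therefore equals $j(P,I)-t$ on clean pairs, where $t=(\rho+\eta)/c$. By the choice of $d$,

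$$t-\frac1d=\frac{d(\rho-\rho_k)-(\kappa-\nu)\eta}{cd}\ge\frac1{3d^2}.$$

At most $2dn$ lines are built and each contributes at most $c$, so all entries are at most $n^2$. The functions $\Lambda_I-\rho$ are nonnegative on the relaxation, and the factorization theorem completes the proof. ∎

**Theorem 5.3 (Threshold).** *Fix $k\ge1$, $\Pi>0$, $\gamma>0$ and $\rho\in(\rho_k,1]$. The networks $\mathcal N_n$ have $\Theta(n)$ terminals and $O(n^2)$ arcs. Every linear relaxation of $\mathcal N_n$ with strength $\rho$ at length $k$ has size $2^{\Omega(n)}$, and every semidefinite one has size $2^{\Omega(n^{1/200})}$. Thus $\rho_k$ is the largest constant strength that relaxations of polynomial size can guarantee on all networks with these parameters.*

*Proof.* The numbers $d$ and $t$ are constants. Combine Lemma 5.2 with Propositions 4.3 and 4.6. Strength $\rho_k$ is attained by Proposition 5.1(1). ∎

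**Corollary 5.4.** *There are $c>0$ and arbitrarily large networks with $\Pi=\gamma=1$ on which every linear or semidefinite relaxation with strength $|A|^{-c}$ at all lengths has size at least $2^{|A|^c}$.*

*Proof.* Let $k$ be large and $\rho=2\rho_k=\sqrt{2/k}$. Then $\kappa=3k$ and $d=\Theta(k^{3/2})$. For $n=(3d^2)^{200}$, Lemma 5.2 and Proposition 4.6 show that strength $\rho$ at length $k$ requires size at least $2^{3d^2}\ge2^k$. Since $|A|=k^{O(1)}$, a sufficiently small constant $c$ satisfies $|A|^{-c}\ge\rho$ and $|A|^c\le k$. ∎

## 6 Outlook

The restriction to fixed terminal sets in [10] cannot be removed by a compact linear or semidefinite formulation. In the worst case, such a formulation guarantees no larger constant fraction of the compressor-aware inequalities than flow conservation and arc capacities do.

Our hard networks have many entries and exits, and the hard inequalities have $F=1$ against a total supply of $dn$. The results therefore concern relative violation, and give no comparable bound on errors measured against the total supply. They also concern the size of formulations, not the running time of general separation algorithms.

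We have not optimized the semidefinite exponent $1/200$. It would also be useful to know whether the threshold persists on planar networks, which are closer to real transmission systems.
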